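\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}[1]{\lvert #1\rvert_{+}}

\title{Continuous Recursive Extensions of Strict Preference Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when finitely many comparisons of infinite-horizon consumption plans extend to a preference that is recursive (for deterministic streams, stationary) and continuous in the product topology. Prizes lie in compact subsets of Euclidean space, preferences are strictly monotone, and uncertainty is described by a finite graph of states. We show that when the comparisons are \emph{strict}, such an extension exists if and only if there is one whose aggregator satisfies Blackwell's discounting condition. If, in addition, each observed plan has finitely many distinct continuations, existence is equivalent to a finite system of Afriat-type inequalities. Continuity therefore has testable content, and this content is cardinal although the axioms are ordinal. The test identifies all weak out-of-sample predictions about such plans, extends to demand data with unique optima, and is NP-complete. An example shows that strictness cannot be dropped.
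\end{abstract}

\section{Introduction}

This paper determines what can be refuted, and what can be predicted, if one assumes that an agent's preference over infinite-horizon plans is monotone, continuous and recursive. These are the assumptions behind the stationary utility of \citet{koopmans1960} and its descendants under uncertainty. We impose no additivity, convexity or expected utility. \medskip

Recursivity is an invariance axiom: the ranking of two plans is preserved when each is postponed and inserted into a common larger plan. \citet{cc2023} show that an acyclic relation invariant under \emph{commuting} transformations always extends to an invariant weak order, and that this fails for Koopmans' stationarity, whose transformations do not commute. They name non-commutative families and topology as the two directions left to explore. For recursive preferences the two interact, since continuity rules out finite data sets that invariance allows. \medskip

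Our main result identifies these data sets. Suppose that prize sets are compact, that there are finitely many states and shocks, and that we observe finitely many strict comparisons. Then the data have a continuous recursive rationalization if and only if they have one of the form
\[
U(x)=W\big(\text{current prize},\ \text{continuation utilities}\big),
\]
where $W$ satisfies the discounting condition of \citet{blackwell1965}. When each observed plan has finitely many distinct continuations, as an eventually periodic stream does, this is equivalent to finitely many inequalities in the utilities of those continuations. Blackwell's condition is usually adopted as a convenient sufficient condition for a recursive model to be well defined. On such data it is exactly the empirical content of continuity.

\subsection{Related Literature}

\citet{cc2024} characterize rationalizability under an arbitrary family of transformations, by a method based on logical resolution. Their criterion ranges over infinitely many transforms of the data and involves no topology. We treat only recursive families, but obtain finite tests, with and without continuity. \medskip

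The closest antecedent of our argument is \citet{kdw1964}. For deterministic streams over a connected prize set, under Koopmans' postulates, they construct a utility scale in which postponement does not increase utility differences. In their setting, our approximation theorem can be obtained by perturbing that scale. We borrow from them the idea of building a scale by counting small steps, as in the construction of Haar measure. Two further ideas are needed here. Under uncertainty, Blackwell's condition concerns a simultaneous change in all continuation utilities, and cannot be checked one argument at a time. With discrete prizes, the aggregator must first be extended across the gaps in the range of utility, without making the distant future matter more. \medskip

Aggregators that discount are used by \citet{lucas1984}, among many others. \citet{streufert1990} and \citet{mm2010} develop recursive utility without that assumption. Converses to the contraction principle, beginning with \citet{bessaga1959}, are free to choose any metric, whereas a test stated in terms of utilities must measure distance by utility differences. \medskip

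In the theorem of \citet{afriat1967}, and its generalization by \citet{noq2017}, continuity adds no restrictions to the relevant acyclicity condition. That it does restrict preferences over infinite horizons is familiar from \citet{koopmans1960} and \citet{diamond1965}. Our contribution is the complete list of restrictions for strict data. Revealed preference tests for more specific models of discounting are given by \citet{dziewulski2018} and \citet{eis2020}. \medskip

Our test without continuity is elementary, and is close to the diagram argument of \citet{holland1979} for free lattice-ordered groups. Our reduction of budget sets to a grid follows \citet{pqr2020}. NP-hardness of testing weak separability is shown by \citet{cherchye2015}.

\section{Recursive Families}

Let $J$ be a finite set of \emph{states}. Each state $j$ has a non-empty compact set of \emph{prizes} $Z_j\subseteq\R^{L_j}$, ordered coordinatewise, and a non-empty finite set of \emph{branches} $S_j$. Branch $s$ leads to a state $\tau(s)$. Finitely many unordered prizes may be modeled as unit vectors. \medskip

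The finite paths starting at $j$ are the \emph{nodes} of an infinite tree. The \emph{depth} of a node is its length. A \emph{plan} in state $j$ assigns to each node a prize of the state at which that node ends. The set $X_j$ of such plans is compact and metrizable in the product topology, and $X$ is the disjoint union of the $X_j$. A plan $x\in X_j$ consists of a current prize $z(x)\in Z_j$ and, for each $s\in S_j$, a plan $x_s\in X_{\tau(s)}$. For a function $u$ on plans, we write $u(x_\bullet)$ for the vector $(u(x_s))_{s\in S_j}$. \medskip

A \emph{preference} $\succeq$ consists of a weak order on each $X_j$. It is \emph{continuous} if its upper and lower contour sets are closed. It is \emph{recursive} if, for all $x,y\in X_j$,
\[
z(x)\geq z(y)\ \text{ and }\ x_s\succeq y_s\text{ for all }s\in S_j\quad\implies\quad x\succeq y,
\]
with $x\succ y$ if in addition $z(x)\neq z(y)$ or $x_s\succ y_s$ for some $s$. Thus monotonicity is part of the definition. In the language of \citet{cc2023}, a recursive preference is strictly increasing in the current prize and $\mathcal{M}$-coherent, where $\mathcal{M}$ is generated by the maps that insert their argument on one branch of an otherwise fixed plan.

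\begin{example}
With one state and one branch, plans are streams $x\in Z^{\mathbb{N}}$. Write $zx$ for the prize $z$ followed by $x$. If prizes are unordered, recursivity is precisely Koopmans' stationarity: $x\succeq y$ if and only if $zx\succeq zy$.
\end{example}

\begin{example}
With one state and a branch for each shock, we obtain stationary, dynamically consistent preferences over contingent plans, as in \citet{johnsen1985}. With several states, tastes and beliefs may depend on a Markov state. \medskip

Alternatively, let a consumption state have a single branch, leading to a chance state. Let the chance state have a single prize, and one branch back to the consumption state for each shock. Utility then takes the separable form $W(z,G(v_1,\ldots,v_n))$ of \citet{ez1989}, with no parametric restriction on $W$ or $G$.
\end{example}

The \emph{continuations} of a plan are the plans it induces at its nodes, including the plan itself. A plan is \emph{regular} if it has finitely many distinct continuations. Eventually periodic streams are regular, as are plans that depend only on the state after some date. \medskip

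A \emph{data set} is a finite list of comparisons $x\succeq^R y$ or $x\succ^R y$, each between two regular plans in the same state. It is \emph{strict} if all comparisons are of the second kind. A preference \emph{rationalizes} the data if $x\succeq^R y$ implies $x\succeq y$ and $x\succ^R y$ implies $x\succ y$. Let $T$ be the finite set of continuations of the observed plans. A function $u:T\to\R$ \emph{agrees with the data} if $x\succeq^R y$ implies $u(x)\geq u(y)$ and $x\succ^R y$ implies $u(x)>u(y)$. Given $u$, call two plans of $T$ in the same state \emph{twins} if $z(x)=z(y)$ and $u(x_\bullet)=u(y_\bullet)$. \medskip

Our first result says that, in the absence of continuity, every obstruction to extension is visible on $T$.

\begin{theorem}\label{thm:ordinal}
A data set is rationalized by a recursive preference if and only if some $u:T\to\R$ agrees with the data and satisfies, for all $x,y\in T$ in the same state,
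\begin{equation}\label{eq:O}\tag{O}
z(x)\leq z(y)\ \text{ and }\ u(x_\bullet)\leq u(y_\bullet)\quad\implies\quad u(x)\leq u(y),
\end{equation}
where the last inequality is strict unless $x$ and $y$ are twins.
\end{theorem}

\section{Continuous Extensions}

A \emph{Blackwell aggregator} is a family of continuous functions $W_j:Z_j\times\R^{S_j}\to\R$, strictly increasing in the coordinatewise order, such that for some $\beta<1$,
\[
W_j(z,v+c\mathbf{1})\leq W_j(z,v)+\beta c\qquad\text{for all $j$, $z$, $v$ and all }c\geq0.
\]
The right-hand side of the equation
\begin{equation}\label{eq:rec}
U(x)=W_j\big(z(x),U(x_\bullet)\big),\qquad x\in X_j,
\end{equation}
then defines a $\beta$-contraction on the continuous functions on $X$. Its fixed point represents a continuous recursive preference. We call the preferences that arise in this way \emph{discounted}. \medskip

For a vector $\xi$, let $\pos{\xi}=\max\{0,\xi_1,\xi_2,\ldots\}$. Consider the following strengthening of \eqref{eq:O}: for all $x,y\in T$ in the same state,
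\begin{equation}\label{eq:A}\tag{A}
z(x)\leq z(y)\quad\implies\quad u(x)-u(y)\leq\pos{u(x_\bullet)-u(y_\bullet)},
\end{equation}
where the last inequality is strict unless $x$ and $y$ are twins. In words, a plan that offers no more today can lead only by less than its largest lead tomorrow. The following is our main result.

\begin{theorem}\label{thm:afriat}
For a strict data set, the following are equivalent.
\begin{enumerate}
\item[(i)] The data are rationalized by a continuous recursive preference.
\item[(ii)] Some $u:T\to\R$ agrees with the data and satisfies \eqref{eq:A}.
\item[(iii)] The data are rationalized by a discounted preference.
\end{enumerate}
Conditions (ii) and (iii) are equivalent for every data set, strict or not.
\end{theorem}

The difficult step is from (i) to (iii), since (i) gives no meaning to utility differences. It follows from an approximation theorem, which applies to all plans, regular or not.

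\begin{theorem}\label{thm:approx}
Let a recursive preference be represented in each state by a continuous $U:X\to\R$, and let $\gamma>0$. There is a discounted preference $\succeq'$ such that $x\succ'y$ whenever $x$ and $y$ are in the same state and $U(x)\geq U(y)+\gamma$.
\end{theorem}

Every continuous preference on $X$ has a continuous representation \citep{debreu1964}. Hence any finite set of strict comparisons made by a continuous recursive preference is also made by a discounted one.

\begin{example}\label{ex:five}
Consider streams over five unordered prizes. Two of them are $a$ and $b$, and $\ell$, $m$, $h$ denote the constant streams of the other three. We observe
\begin{equation}\label{eq:five}
h\succ^R m,\quad m\succ^R\ell,\quad am\succ^R h,\quad \ell\succ^R bm,\quad bh\succ^R a\ell.
\end{equation}
Assigning the values $0,1,\ldots,6$ to $bm,\ \ell,\ a\ell,\ bh,\ m,\ h,\ am$, in this order, agrees with the data and satisfies \eqref{eq:O}. So there is a stationary rationalization. However, \eqref{eq:A} requires
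\[
u(am)-u(a\ell)<u(m)-u(\ell)\quad\text{and}\quad u(bh)-u(bm)<u(h)-u(m).
\]
Adding these gives
\[
[u(am)-u(h)]+[u(\ell)-u(bm)]+[u(bh)-u(a\ell)]<0,
\]
while the data make each bracket positive. Thus no stationary rationalization is continuous.
\end{example}

\subsection{Counterfactual Predictions}

Applying Theorem~\ref{thm:afriat} to an enlarged data set describes the weak predictions of the model.

\begin{corollary}
Fix a strict data set, and regular plans $x,y$ in the same state. Every continuous recursive rationalization has $x\succeq y$ if and only if every discounted rationalization does. This occurs if and only if the data, together with $y\succ^R x$, fail condition (ii) of Theorem~\ref{thm:afriat}.
\end{corollary}

For instance, the first four comparisons in \eqref{eq:five} are consistent with exponential discounting, with $a$ a very good prize and $b$ a very bad one. They predict $a\ell\succeq bh$ under continuity and stationarity, but not under stationarity alone. \medskip

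For streams of unordered prizes, all restrictions due to continuity have this form. Fix a ranking of $T$ that satisfies \eqref{eq:O}, and call the spaces between its consecutive indifference classes \emph{steps}. Condition \eqref{eq:A} asks for positive step lengths such that, whenever $x\succ y$ and $zx,zy\in T$, the postponed interval $[zy,zx]$ is shorter than $[y,x]$. By Gordan's theorem of the alternative, such lengths fail to exist exactly when there is a non-empty finite list of these triples $(z,x,y)$, with repetitions allowed, whose postponed intervals cover every step at least as often as its original intervals do. \medskip

Finding a suitable ranking is computationally hard. Suppose $T$ is given as a table listing each plan's state, its (rational) current prize, and its continuation on each branch.

\begin{proposition}\label{prop:np}
Deciding whether a strict data set has a recursive rationalization is NP-complete, and so is deciding whether it has a continuous one. Both problems are NP-hard for streams with $Z=[0,1]^2$ that are constant from the second period on.
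\end{proposition}

\subsection{Demand Data}

Suppose now that $Z_j=[0,1]^{L_j}$ for each $j$, where $L_j=0$ is allowed. Each of finitely many observations $k$ consists of a regular plan $x^k$, a finite horizon $H_k$, and a vector $p^k$ of strictly positive prices, one for each good at each node of depth less than $H_k$. The budget set $B^k$ consists of the plans $y$ in the same state as $x^k$ that coincide with $x^k$ at all other nodes and satisfy $p^k\cdot y\leq p^k\cdot x^k$. \medskip

Let $G\subseteq[0,1]$ be the finite set consisting of $0$, $1$ and all quantities that occur in the observed plans. A \emph{grid plan} has all its quantities in $G$. The \emph{grid data} are the comparisons $x^k\succ^R y$, for each $k$ and each grid plan $y\in B^k\setminus\{x^k\}$. They form a strict data set.

\begin{theorem}\label{thm:demand}
The following are equivalent.
\begin{enumerate}
\item[(i)] For some continuous recursive preference, each $x^k$ is the unique best plan in $B^k$.
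\item[(ii)] The grid data satisfy condition (ii) of Theorem~\ref{thm:afriat}.
\item[(iii)] For some discounted preference, each $x^k$ is the unique best plan in $B^k$.
\end{enumerate}
If, for each $k$, no grid plan in $B^k\setminus\{x^k\}$ costs exactly $p^k\cdot x^k$, then (i) is also equivalent to the same statement without uniqueness.
\end{theorem}

For given choices, the last hypothesis excludes only finitely many hyperplanes of prices.

\subsection{Indifference}

When indifference is observed, a slightly weaker system remains necessary.

\begin{proposition}\label{prop:ties}
If a data set, strict or not, is rationalized by a continuous recursive preference, then some $u:T\to\R$ agrees with the data, satisfies \eqref{eq:O}, and satisfies the inequalities in \eqref{eq:A} weakly.
\end{proposition}

The next example shows that Theorem~\ref{thm:afriat} itself requires strict data.

\begin{example}
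Replace the last three comparisons in \eqref{eq:five} by indifferences. The computation in Example~\ref{ex:five} still rules out \eqref{eq:A}, so there is no discounted rationalization. We construct a continuous one. \medskip

Fix an irrational $q\in(0,1)$. Let $f_a(t)=t+q$ on $[0,1-q]$ and $f_b(t)=t+q-1$ on $[1-q,1]$, and extend both maps continuously to $I=[-1,2]$ with slope $1/2$. To the prizes of $\ell$, $m$, $h$ assign the affine maps of slope $1/2$ that fix $0$, $1-q$, $1$ respectively. All five maps are strictly increasing, send $I$ into itself, and do not increase lengths. \medskip

The lengths of the images of $I$ under $n$-fold compositions tend to zero uniformly. Otherwise, for some $d>0$, there would be arbitrarily long runs of maps along which an interval of length at least $d$ loses arbitrarily little length. By compactness, some non-degenerate interval would then be moved isometrically by an infinite sequence of the maps. Its images would be successive rotations by $q$ modulo $1$, none containing $1-q$ in its interior. This is impossible, since $q$ is irrational. \medskip

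Consequently $\bigcap_n f_{z_1}\circ\cdots\circ f_{z_n}(I)$ is a single point $U(z_1,z_2,\ldots)$, and $U$ is continuous. It represents a stationary preference, with $U(am)=U(h)=1$, $U(m)=1-q$, $U(bm)=U(\ell)=0$ and $U(bh)=U(a\ell)=q$.
\end{example}

\section{Conclusion}

On finite strict data, assuming that a recursive preference is discounted is no stronger than assuming that it is continuous. For regular plans, both assumptions are tested by \eqref{eq:A}. We have not obtained an exact finite test for continuity when indifference is observed. There \eqref{eq:A} is sufficient and its weak form is necessary, and the last example shows that the cases in between involve the dynamics of interval exchanges.

\begin{appendix}

\section{Proof of Theorem~\ref{thm:ordinal}}

We use a one-sided form of the extension formula of \citet{mcshane1934}. Let $\kappa,K\geq0$, and let $\Gamma$ be a non-empty set of triples $(z',\xi',w)\in Z_j\times\R^{S_j}\times\R$ in which $w$ is bounded below. Define
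\begin{equation}\label{eq:mcshane}
V(z,\xi)=\inf_{(z',\xi',w)\in\Gamma}\big\{w+\kappa\pos{\xi-\xi'}+K\pos{z-z'}\big\}.
\end{equation}
Since $\pos{\cdot}$ is subadditive,
\begin{equation}\label{eq:lip}
V(z,\xi)-V(\tilde z,\tilde\xi)\leq\kappa\pos{\xi-\tilde\xi}+K\pos{z-\tilde z}.
\end{equation}
In particular, $V$ is non-decreasing and Lipschitz. Let $\lambda_j(z,\xi)$ denote the sum of the coordinates of $z$ plus the average of the coordinates of $\xi$.

\begin{lemma}\label{lem:interpolate}
Suppose $u:T\to\R$ satisfies \eqref{eq:O}. There are $\alpha,\kappa,K>0$ and functions $V_j$ satisfying \eqref{eq:lip} such that $W_j=V_j+\alpha\lambda_j$ obeys $u(x)=W_j(z(x),u(x_\bullet))$ for all $x\in T\cap X_j$. If $u$ satisfies \eqref{eq:A}, we may take $\kappa+\alpha<1$, so that $W$ is a Blackwell aggregator.
\end{lemma}

\begin{proof}
For $x\in T\cap X_j$, put $w(x)=u(x)-\alpha\lambda_j(z(x),u(x_\bullet))$. We choose the constants so that, for all $j$ and $x,y\in T\cap X_j$,
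\begin{equation}\label{eq:pairs}
w(x)-w(y)\leq\kappa\pos{u(x_\bullet)-u(y_\bullet)}+K\pos{z(x)-z(y)}.
\end{equation}
For twins, both sides vanish. Consider the other pairs with $z(x)\leq z(y)$. At $\alpha=0$, \eqref{eq:pairs} holds strictly for all of them, for some large $\kappa$ under \eqref{eq:O} and for some $\kappa<1$ under \eqref{eq:A}. It therefore holds for all small $\alpha>0$. For the remaining pairs $\pos{z(x)-z(y)}>0$, so a large $K$ suffices. \medskip

Define $V_j$ by \eqref{eq:mcshane}, using the triples $(z(y),u(y_\bullet),w(y))$ for $y\in T\cap X_j$. If there are none, let $V_j=0$. By \eqref{eq:pairs}, $V_j(z(x),u(x_\bullet))=w(x)$ for $x\in T\cap X_j$.
\end{proof}

We now prove the theorem. For necessity, let $u$ represent the rationalizing preference on each finite set $T\cap X_j$. \medskip

For sufficiency, take $W$ from Lemma~\ref{lem:interpolate}. Choose $C$ and a strictly increasing $g:\R\to[-C,C]$ that fixes every point of $u(T)$. The functions $X\to[-C,C]$ that equal $u$ on $T$ form a complete lattice. The operator sending $U$ to the function $x\mapsto g(W_j(z(x),U(x_\bullet)))$ is monotone. It maps this lattice into itself, because $T$ contains the continuations of its members. By Tarski's theorem it has a fixed point. As each $g\circ W_j$ is strictly increasing, the fixed point represents a recursive preference, and this preference rationalizes the data. \qed

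\section{Proof of Theorem~\ref{thm:approx}}

The proof has four steps. We extend the aggregator to intervals, show that its compositions are equicontinuous, use this to construct an integer-valued scale in which Blackwell's inequality holds with $\beta=1$ up to a bounded error, and finally remove the error. \medskip

After an affine change of $U$, and the corresponding change of $\gamma$, assume $U(X)\subseteq[0,1]$. Let $R_j=U(X_j)$, and let $I_j=[a_j,b_j]$ be the convex hull of this compact set. By recursivity, \eqref{eq:rec} defines non-decreasing functions
\[
W_j:Z_j\times\textstyle\prod_{s\in S_j}R_{\tau(s)}\to R_j.
\]
They are continuous, since $x\mapsto(z(x),U(x_\bullet))$ is a continuous surjection between compact metric spaces, and hence a quotient map. \medskip

Say that two plans in the same state are \emph{$n$-close} if they coincide at all nodes of depth less than $n$. Let $e_n$ be the largest utility difference between $n$-close plans. By uniform continuity, $e_n\to0$. Below, functions of one variable are applied to vectors coordinatewise, and the state is omitted when it is clear.

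\subsection*{Extending the aggregator}

Call the components of $I_j\setminus R_j$ \emph{gaps}. For $t$ in a gap $(t^-,t^+)$, let $\pi(t)=(t-t^-)/(t^+-t^-)$. For $\theta\in[0,1]$, define a rounding map $\rho_\theta:I_j\to R_j$ by
\[
\rho_\theta(t)=\begin{cases}t&\text{if }t\in R_j,\\ t^+&\text{if $t$ is in a gap and }\theta\leq\pi(t),\\ t^-&\text{if $t$ is in a gap and }\theta>\pi(t).\end{cases}
\]
It is non-decreasing in $t$ and non-increasing in $\theta$. For $v\in\prod_s I_{\tau(s)}$, put
\[
\overline W_j(z,v)=\max_{\theta\in[0,1]}\ \min\big\{\theta,\ W_j(z,\rho_\theta(v))\big\}.
\]
This is an integral in the sense of \citet{sugeno1974}. The maximum exists because $\theta\mapsto W_j(z,\rho_\theta(v))$ is a non-increasing, left-continuous step function. The function $\overline W_j$ is non-decreasing, extends $W_j$, and takes values in $I_j$; for the lower bounds, take $\theta=1$.

\begin{lemma}\label{lem:modulus}
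There is a non-decreasing function $\psi$, with $\psi(r)\geq r$ and $\psi(r)\to0$ as $r\to0$, such that $\overline W_j(z',v')\leq\overline W_j(z,v)+\psi(r)$ whenever $\pos{z'-z}\leq r$ and $\pos{v'-v}\leq r$.
\end{lemma}

\begin{proof}
We first show that if $0<r<\theta\leq1$ and $t\leq t'\leq t+r^2$, then
\begin{equation}\label{eq:round}
\rho_\theta(t')\leq\rho_{\theta-r}(t)+3r.
\end{equation}
Call a gap \emph{long} if its length exceeds $r$. If $t$ and $t'$ lie in the same gap and it is not long, \eqref{eq:round} is clear. If they lie in the same long gap, then $\pi(t)>\pi(t')-r$, so $\rho_\theta(t')\leq\rho_{\theta-r}(t)$. Otherwise $[t,t']$ meets $R_j$. In that case, if $t'$ is in a long gap, then $\pi(t')<r<\theta$ and $\rho_\theta$ rounds it down. If $t$ is in a long gap, then $\pi(t)>1-r\geq\theta-r$ and $\rho_{\theta-r}$ rounds it up. Hence $\rho_\theta(t')\leq t'+r$ and $\rho_{\theta-r}(t)\geq t-r$, which gives \eqref{eq:round}. \medskip

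Let $\mu(r)$ be the largest value of $W_j(z',w')-W_j(z,w)$ over all $j$ and all arguments with $\pos{z'-z}\leq r$ and $\pos{w'-w}\leq r$. By compactness, continuity and monotonicity, $\mu(r)\to0$ as $r\to0$. Suppose $0<r<1$, $\pos{z'-z}\leq r^2$ and $\pos{v'-v}\leq r^2$. We claim that
\[
\overline W_j(z',v')\leq\overline W_j(z,v)+r+\mu(3r).
\]
By monotonicity we may assume $v'\geq v$. In the maximum defining the left side, the terms with $\theta\leq r$ are at most $r$. By \eqref{eq:round}, a term with $\theta>r$ exceeds the term indexed by $\theta-r$ in $\overline W_j(z,v)$ by at most $r+\mu(3r)$. This proves the claim, and the lemma follows.
\end{proof}

\subsection*{Equicontinuity}

We define \emph{expressions} inductively. An expression in state $j$ is either a single variable ranging over $I_j$, or has the form $\overline W_j(z,(F_s)_{s\in S_j})$, where $z\in Z_j$ is fixed and the $F_s$ are expressions in the states $\tau(s)$ with disjoint sets of variables. The \emph{depth} of a variable is the number of applications of $\overline W$ that enclose it. Each expression is a non-decreasing function of its variables.

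\begin{lemma}\label{lem:equi}
For every $\varepsilon>0$ there is $\delta>0$ such that $F(v')\leq F(v)+\varepsilon$ for every expression $F$ and all $v\leq v'\leq v+\delta\mathbf{1}$ in its domain.
\end{lemma}

\begin{proof}
We first prove the following by induction on $n$. If $v\leq v'$ coincide in all variables of depth less than $n$, and $F(v)<F(v')$, then there are $n$-close plans $x,x'$ in the state of $F$ with
\begin{equation}\label{eq:bracket}
U(x)\leq F(v)<F(v')\leq U(x').
\end{equation}
For $n=0$, take a worst plan and a best plan. For $n\geq1$, the expression cannot be a single variable, so $F=\overline W_j(z,(F_s))$. Let $D$ be the set of branches with $F_s(v)<F_s(v')$. For $s\in D$, the inductive hypothesis gives $(n-1)$-close plans $x_s,x'_s$; put $w_s=U(x_s)$ and $w'_s=U(x'_s)$. For $s\notin D$, put $w_s=w'_s=F_s(v)$. Then
\[
\overline W_j(z,w)\leq F(v)<F(v')\leq\overline W_j(z,w').
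\]
Let $\theta$ attain the maximum defining $\overline W_j(z,w')$. Then $W_j(z,\rho_\theta(w'))\geq F(v')$, and $\theta\geq F(v')>F(v)$. Since also $\min\{\theta,W_j(z,\rho_\theta(w))\}\leq F(v)$, we get $W_j(z,\rho_\theta(w))\leq F(v)$. For $s\notin D$, choose a plan $x_s=x'_s$ with utility $\rho_\theta(w_s)$. For $s\in D$, the map $\rho_\theta$ fixes $w_s$ and $w'_s$. The plans with current prize $z$ and continuations $(x_s)$ and $(x'_s)$ are therefore $n$-close and satisfy \eqref{eq:bracket}. \medskip

Now choose $n$ with $e_n\leq\varepsilon/2$, and then $\delta>0$ with $\psi^n(\delta)\leq\varepsilon/2$, where $\psi^n$ is the $n$-th iterate. Pass from $v$ to $v'$ in two stages. Raising the variables of depth less than $n$ raises $F$ by at most $\psi^n(\delta)$, by Lemma~\ref{lem:modulus}. Raising the others then raises $F$ by at most $e_n$, by \eqref{eq:bracket}.
\end{proof}

\subsection*{A counting scale}

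\begin{lemma}\label{lem:scale}
For every $\varepsilon>0$ there are $K\geq0$ and non-decreasing functions $N_j:I_j\to\{0,1,2,\ldots\}$, with $N_j(a_j)=0$, such that
\begin{equation}\label{eq:separate}
N_j(t')-N_j(t)\geq\frac{t'-t}{\varepsilon}-1\qquad\text{for all }t\leq t',
\end{equation}
and, for all $z,z',v,v'$,
\begin{equation}\label{eq:coarse}
N_j\big(\overline W_j(z,v)\big)\leq N_j\big(\overline W_j(z',v')\big)+\pos{N(v)-N(v')}+K\pos{z-z'}+2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:equi}. For $t\in I_j$, write $t^\delta=\min\{t+\delta,b_j\}$, and define $\varphi_j:I_j\to I_j$ by
\[
\varphi_j(t)=\sup\big\{F(v^\delta)\ :\ F\text{ is an expression in state }j,\ F(v)\leq t\big\}.
\]
This map is non-decreasing. Taking $F$ to be a single variable, and using Lemma~\ref{lem:equi}, we have $t^\delta\leq\varphi_j(t)\leq t+\varepsilon$. We claim that, for every $k\geq0$,
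\begin{equation}\label{eq:commute}
\overline W_j\big(z,\varphi^k(v)\big)\leq\varphi_j^k\big(\overline W_j(z,v)\big).
\end{equation}
By monotonicity it suffices to treat $k=1$. For each branch $s$, take any expression $F_s$ in state $\tau(s)$ and any argument $w_s$ with $F_s(w_s)\leq v_s$. Then $\overline W_j(z,(F_s))$ is an expression whose value at $(w_s)$ is at most $\overline W_j(z,v)$. Hence $\overline W_j(z,(F_s(w_s^\delta)))\leq\varphi_j(\overline W_j(z,v))$. Taking the supremum on each branch gives the claim, since $\overline W_j$ is continuous by Lemma~\ref{lem:modulus}. \medskip

Let $N_j(t)$ be the least $k\geq0$ with $\varphi_j^k(a_j)\geq t$. It is finite because $\varphi_j(t)\geq t^\delta$ for all $t$. It is non-decreasing, and $N_j(\varphi_j^k(t))\leq N_j(t)+k$. Moreover, for each integer $k\geq0$,
\begin{equation}\label{eq:count}
N_j(t')\leq N_j(t)+k\quad\implies\quad t'\leq\varphi_j^{k+1}(t).
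\end{equation}
To see this, let $i=N_j(t)$. Either $i=0$ or $t>\varphi_j^{i-1}(a_j)$, and in both cases $\varphi_j(t)\geq\varphi_j^i(a_j)$. Thus $\varphi_j^{k+1}(t)\geq\varphi_j^{i+k}(a_j)\geq t'$. As $\varphi_j^{k+1}(t)\leq t+(k+1)\varepsilon$, \eqref{eq:count} implies \eqref{eq:separate}. \medskip

Choose $r>0$ with $\psi(r)\leq\delta$, and let $K=\max_jN_j(b_j)/r$. If $\pos{z-z'}>r$, then \eqref{eq:coarse} is immediate. Otherwise, let $k=\pos{N(v)-N(v')}$. Applying Lemma~\ref{lem:modulus}, \eqref{eq:count} and \eqref{eq:commute} in turn,
\[
\overline W_j(z,v)\leq\varphi_j\big(\overline W_j(z',v)\big)\leq\varphi_j\big(\overline W_j(z',\varphi^{k+1}(v'))\big)\leq\varphi_j^{k+2}\big(\overline W_j(z',v')\big).
\]
Applying $N_j$ gives \eqref{eq:coarse}.
\end{proof}

\subsection*{The discounted preference}

Choose $n$ with $e_n\leq\gamma/3$, and then $\varepsilon>0$ with $\gamma/(3\varepsilon)>6n+3$. Take $N$ and $K$ from Lemma~\ref{lem:scale}. Apply \eqref{eq:mcshane}, with $\kappa=1$, to the set of all triples $(z',N(v'),N_j(\overline W_j(z',v')))$, and let $V_j$ be the minimum of the resulting function and the constant $N_j(b_j)$. Then $V_j$ satisfies \eqref{eq:lip} with $\kappa=1$, and takes values in $[0,N_j(b_j)]$. By \eqref{eq:coarse},
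\begin{equation}\label{eq:near}
N_j\big(\overline W_j(z,v)\big)-2\leq V_j(z,N(v))\leq N_j\big(\overline W_j(z,v)\big).
\end{equation}

For $0<\eta\leq1/4$, the functions $(1-2\eta)V_j+\eta\lambda_j$ form a Blackwell aggregator with $\beta=1-\eta$. Let $U'$ be its utility. In the supremum norm, $\|U'\|\leq\max_jN_j(b_j)+\eta(C+\|U'\|)$, where $C$ depends only on the prize sets. So $\|U'\|$ is bounded independently of $\eta$, and we may fix $\eta$ so small that
\begin{equation}\label{eq:error}
\big|U'(x)-V_j(z(x),U'(x_\bullet))\big|\leq1\qquad\text{for all $j$ and }x\in X_j.
\end{equation}

Let $\underline U_k(x)$ be the value under $U$ of the plan obtained from $x$ by replacing each continuation at depth $k$ with a worst plan. Define $\overline U_k(x)$ likewise, using best plans. For $x\in X_j$ we have $\underline U_0(x)=a_j$ and $\underline U_{k+1}(x)=W_j(z(x),\underline U_k(x_\bullet))$, and similarly for $\overline U_k$, starting from $b_j$. We claim that
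\begin{equation}\label{eq:sandwich}
N_j(\underline U_k(x))-3k-1\leq U'(x)\leq N_j(\overline U_k(x))+3k+1.
\end{equation}
For $k=0$, this follows from \eqref{eq:error} and the range of $V_j$. If it holds for $k$ and all plans, then \eqref{eq:error}, \eqref{eq:lip} and \eqref{eq:near} give
\[
U'(x)\geq V_j\big(z(x),N(\underline U_k(x_\bullet))\big)-(3k+1)-1\geq N_j(\underline U_{k+1}(x))-3(k+1)-1.
\]
The upper bound follows in the same way. \medskip

Finally, let $x,y\in X_j$ with $U(x)\geq U(y)+\gamma$. Then $\underline U_n(x)-\overline U_n(y)\geq\gamma-2e_n\geq\gamma/3$. By \eqref{eq:sandwich} and \eqref{eq:separate},
\[
U'(x)-U'(y)\geq\frac{\gamma}{3\varepsilon}-1-(6n+2)>0.
\]
The preference represented by $U'$ is therefore as required. \qed

\section{Proof of Theorem~\ref{thm:afriat}}

Suppose (ii) holds. Lemma~\ref{lem:interpolate} gives a Blackwell aggregator; let $U$ be its utility. Equation \eqref{eq:rec}, restricted to $T$, is a fixed point equation for a contraction on $\R^T$, and both $u$ and $U$ solve it. So $U=u$ on $T$, and (iii) holds. \medskip

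Suppose (iii) holds, with aggregator $W$ and utility $U$. Let $x,y\in T\cap X_j$ with $z(x)\leq z(y)$, and put $c=\pos{U(x_\bullet)-U(y_\bullet)}$. Then
\[
U(x)\leq W_j\big(z(y),U(y_\bullet)+c\mathbf{1}\big)\leq U(y)+\beta c.
\]
If $c>0$, the inequality in \eqref{eq:A} is strict because $\beta<1$. If $c=0$, it is strict unless $x$ and $y$ are twins, because $W_j$ is strictly increasing. So (ii) holds. Neither argument used strictness of the data. \medskip

Clearly (iii) implies (i). Suppose (i) holds and the data are strict. A continuous weak order on a second countable space has a continuous representation \citep{debreu1964}, so the rationalizing preference has one, say $U$. Choose $\gamma>0$ with $U(x)\geq U(y)+\gamma$ for each of the finitely many comparisons $x\succ^R y$. Theorem~\ref{thm:approx} gives (iii). \qed

\section{Proof of Theorem~\ref{thm:demand}}

Clearly (iii) implies (i), and (i) implies (ii) by Theorem~\ref{thm:afriat}. Suppose (ii) holds. Let $W$ be the Blackwell aggregator of Lemma~\ref{lem:interpolate}, and let $U$ be its utility, which rationalizes the grid data. Each $W_j$ is Lipschitz, and increases at rate at least $\alpha/|S_j|$ in each argument. Hence there are $C,c>0$ such that, for each $k$, the utility of a plan that coincides with $x^k$ at depths $H_k$ and beyond increases at a rate between $c$ and $C$ in each priced quantity. \medskip

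Let $\eta\in(0,1)$ be smaller than the distance between any two points of $G$. Define an increasing homeomorphism $f$ of $[0,1]$ as follows. It fixes $G$, and between consecutive points $g<g'$ of $G$ it has slope $\eta$ on $[g,g'-\eta]$ and is affine on $[g'-\eta,g']$. Its slope on the latter interval is at least $1$. The functions $W_j(f(z),v)$ form a Blackwell aggregator, whose utility is $U'(y)=U(f(y))$. In particular, $U'=U$ on grid plans. \medskip

Given $y\in B^k\setminus\{x^k\}$, obtain a grid plan $\hat y$ by rounding quantities in $[g,g'-\eta]$ down to $g$, and those in $(g'-\eta,g']$ up to $g'$. No quantity rises by more than $\eta$. There are finitely many possibilities for $\hat y$, so for small $\eta$ we always have $\hat y\in B^k$. Let $P$ and $Q$ be the sums of the positive parts and of the negative parts of the coordinates of $y-\hat y$, so that $P,Q\geq0$. The slopes of $f$ give
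\[
U'(y)\leq U(\hat y)+C\eta P-cQ.
\]
If $\hat y\neq x^k$, then $U(\hat y)<U(x^k)$ and $P$ is bounded, so $U'(y)<U'(x^k)$ for small $\eta$. If $\hat y=x^k$, the budget constraint gives $P\leq MQ$, where $M$ is the ratio of the largest to the smallest price in $p^k$. Then $Q>0$, and $U'(y)<U'(x^k)$ whenever $C\eta M<c$. These requirements on $\eta$ are uniform in $y$ and $k$, so (iii) holds. \medskip

For the last statement, suppose each $x^k$ is a best plan in $B^k$ for some continuous recursive preference. A grid plan $y\in B^k\setminus\{x^k\}$ costs strictly less than $x^k$, so one of its quantities can be raised without leaving $B^k$. By recursivity this is a strict improvement, and therefore $x^k\succ y$. The preference thus rationalizes the grid data, and (ii) follows from Theorem~\ref{thm:afriat}. \qed

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
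A ranking of $T$ is a certificate for \eqref{eq:O}. For \eqref{eq:A}, a certificate consists of a ranking of $T$, which determines the twins, together with a choice of one term in each maximum $\pos{\cdot}$. What remains is a system of strict and weak linear inequalities of polynomial size. By Theorems~\ref{thm:ordinal} and~\ref{thm:afriat}, both problems are in NP. \medskip

For hardness we reduce from 3SAT, using a three-term version of the forcing comparisons of \citet{cc2023}. All prizes below are distinct rational points of the form $(t,1-t)$, so no two are ordered. For each variable, introduce two constant streams $x,y$ of new prizes. Associate the pair $(x,y)$ with the variable and the pair $(y,x)$ with its negation. For each clause, with associated pairs $(x^i,y^i)$ for $i=1,2,3$, introduce new prizes $z_1,z_2,z_3$ and the comparisons
\[
z_1x^1\succ^R z_2y^2,\qquad z_2x^2\succ^R z_3y^3,\qquad z_3x^3\succ^R z_1y^1.
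\]
Given a recursive rationalization, declare a variable true when $x\succ y$. If $y^i\succeq x^i$ for all three literals of a clause, stationarity would close these comparisons into a strict cycle. Hence $x^i\succ y^i$ for some $i$, and that literal is true. \medskip

Conversely, take a satisfying assignment. For each variable, put $(u(x),u(y))=(1,0)$ if it is true and $(0,1)$ if it is false. In each clause, let $\beta_i=1/2$ for one true literal and $\beta_i=1/8$ for the other two, so that $\Delta=\sum_i\beta_i(u(x^i)-u(y^i))>0$. Put $u(z_iw)=c_i+\beta_iu(w)$ for $w\in\{x^i,y^i\}$. The utility differences in the three comparisons sum to $\Delta$, and the constants $c_i$ can be chosen to make each equal $\Delta/3$. The only distinct plans in $T$ with ordered current prizes are the pairs $z_ix^i,z_iy^i$. These satisfy \eqref{eq:A} because $0<\beta_i<1$. So the data have a continuous recursive rationalization.
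\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $U$ be a continuous representation with values in $[0,1]$. For $\varepsilon>0$, let $u_\varepsilon$ be the restriction of $N\circ U$ to $T$, with $N$ as in Lemma~\ref{lem:scale}. By \eqref{eq:coarse}, $u_\varepsilon$ violates each weak inequality in \eqref{eq:A} by at most $2$. Choose a sequence $\varepsilon\to0$ along which each maximum $\pos{\cdot}$ in \eqref{eq:A} is attained by a fixed term. Replace each maximum by that term, and add the equations $u(x)=u(y)$ for $x\sim y$. This is a homogeneous linear system, whose solutions satisfy \eqref{eq:A} weakly. \medskip

By \citet{hoffman1952}, the distance from a point to the solution set of a consistent finite system of weak linear inequalities is at most a constant times the largest violation. Hence each $u_\varepsilon$ is within a fixed distance of a solution. By \eqref{eq:separate}, $u_\varepsilon(x)-u_\varepsilon(y)\to\infty$ whenever $x\succ y$. For small $\varepsilon$, the nearby solution therefore represents the preference on each $T\cap X_j$. It agrees with the data and satisfies \eqref{eq:O}.
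\end{proof}

\end{appendix}

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{afriat1967}
Afriat, S. N. (1967): ``The construction of utility functions from expenditure data,'' \emph{International Economic Review}, 8, 67--77.

\bibitem[Bessaga(1959)]{bessaga1959}
Bessaga, C. (1959): ``On the converse of the Banach fixed-point principle,'' \emph{Colloquium Mathematicum}, 7, 41--43.

\bibitem[Blackwell(1965)]{blackwell1965}
Blackwell, D. (1965): ``Discounted dynamic programming,'' \emph{Annals of Mathematical Statistics}, 36, 226--235.

\bibitem[Caradonna and Chambers(2023)]{cc2023}
Caradonna, P. and C. P. Chambers (2023): ``A note on invariant extensions of preorders,'' arXiv preprint.

\bibitem[Caradonna and Chambers(2024)]{cc2024}
Caradonna, P. and C. P. Chambers (2024): ``Revealed invariant preference,'' arXiv:2408.04573.

\bibitem[Cherchye et al.(2015)]{cherchye2015}
Cherchye, L., T. Demuynck, B. De Rock, and P. Hjertstrand (2015): ``Revealed preference tests for weak separability: An integer programming approach,'' \emph{Journal of Econometrics}, 186, 129--141.

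\bibitem[Debreu(1964)]{debreu1964}
Debreu, G. (1964): ``Continuity properties of Paretian utility,'' \emph{International Economic Review}, 5, 285--293.

\bibitem[Diamond(1965)]{diamond1965}
Diamond, P. A. (1965): ``The evaluation of infinite utility streams,'' \emph{Econometrica}, 33, 170--177.

\bibitem[Dziewulski(2018)]{dziewulski2018}
Dziewulski, P. (2018): ``Revealed time preference,'' \emph{Games and Economic Behavior}, 112, 67--77.

\bibitem[Echenique et al.(2020)]{eis2020}
Echenique, F., T. Imai, and K. Saito (2020): ``Testable implications of models of intertemporal choice: Exponential discounting and its generalizations,'' \emph{American Economic Journal: Microeconomics}, 12(4), 114--143.

\bibitem[Epstein and Zin(1989)]{ez1989}
Epstein, L. G. and S. E. Zin (1989): ``Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework,'' \emph{Econometrica}, 57, 937--969.

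\bibitem[Hoffman(1952)]{hoffman1952}
Hoffman, A. J. (1952): ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.

\bibitem[Holland and McCleary(1979)]{holland1979}
Holland, W. C. and S. H. McCleary (1979): ``Solvability of the word problem in free lattice-ordered groups,'' \emph{Houston Journal of Mathematics}, 5, 99--105.

\bibitem[Johnsen and Donaldson(1985)]{johnsen1985}
Johnsen, T. H. and J. B. Donaldson (1985): ``The structure of intertemporal preferences under uncertainty and time consistent plans,'' \emph{Econometrica}, 53, 1451--1458.

\bibitem[Koopmans(1960)]{koopmans1960}
Koopmans, T. C. (1960): ``Stationary ordinal utility and impatience,'' \emph{Econometrica}, 28, 287--309.

\bibitem[Koopmans et al.(1964)]{kdw1964}
Koopmans, T. C., P. A. Diamond, and R. E. Williamson (1964): ``Stationary utility and time perspective,'' \emph{Econometrica}, 32, 82--100.

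\bibitem[Lucas and Stokey(1984)]{lucas1984}
Lucas, R. E. and N. L. Stokey (1984): ``Optimal growth with many consumers,'' \emph{Journal of Economic Theory}, 32, 139--171.

\bibitem[Marinacci and Montrucchio(2010)]{mm2010}
Marinacci, M. and L. Montrucchio (2010): ``Unique solutions for stochastic recursive utilities,'' \emph{Journal of Economic Theory}, 145, 1776--1804.

\bibitem[McShane(1934)]{mcshane1934}
McShane, E. J. (1934): ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, 40, 837--842.

\bibitem[Nishimura et al.(2017)]{noq2017}
Nishimura, H., E. A. Ok, and J. K.-H. Quah (2017): ``A comprehensive approach to revealed preference theory,'' \emph{American Economic Review}, 107, 1239--1263.

\bibitem[Polisson et al.(2020)]{pqr2020}
Polisson, M., J. K.-H. Quah, and L. Renou (2020): ``Revealed preferences over risk and uncertainty,'' \emph{American Economic Review}, 110, 1782--1820.

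\bibitem[Streufert(1990)]{streufert1990}
Streufert, P. A. (1990): ``Stationary recursive utility and dynamic programming under the assumption of biconvergence,'' \emph{Review of Economic Studies}, 57, 79--97.

\bibitem[Sugeno(1974)]{sugeno1974}
Sugeno, M. (1974): \emph{Theory of Fuzzy Integrals and Its Applications}, Ph.D. thesis, Tokyo Institute of Technology.

\end{thebibliography}

\end{document}
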